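# Event Rates in Delayed Impulsive Stabilization of Discrete-Time Systems: Stabilizing Designs Without a Long-Run Average

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the number of events per time step converges under the periodic event trigger of Zhang and Braverman. For scalar linear plants it does. We show that convergence can fail in every higher dimension, for every sampling period $\Delta$ and delay $\Gamma$. Consider any controllable linear plant whose two largest eigenvalues satisfy $|\lambda_1|\ge1$ and $0<|\lambda_1|^{\Delta}|\lambda_2|^{\Gamma+1}<(1-b)^{\Delta+\Gamma+1}$, where $1-b$ is the decay factor of the threshold. We construct a finely tuned linear gain and ellipsoidal Lyapunov norm that meet the stability conditions of the scheme, yet have no event rate for almost every initial state below the threshold. For single-input plants with $\Gamma<\Delta$, the upper bound on the eigenvalues is, up to equality, necessary for any design of this form to meet those conditions. Examples with three inputs and the $\ell^1$ norm show that the running rate can sweep almost its whole permitted range, and that demanding slightly faster convergence can remove almost all events.

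## 1. Introduction

Event-triggered control is used to reduce the number of control updates, so the long-run number of events per unit time is one of its basic performance measures. Zhang and Braverman (2023) proposed an event-triggered impulsive scheme for discrete-time systems. A Lyapunov function is compared with the threshold $a(1-b)^k$ every $\Delta$ steps, and each violation produces one impulse after a delay $\Gamma$. They proved asymptotic stability and a lower bound on the inter-event times. They also observed, with numerical support from a scalar plant, that the frequency of events grows with $b$ and hardly depends on $a$. These observations presuppose that there is such a frequency. We ask whether it exists.

Most results on the long-run behavior of inter-event times concern scale-invariant triggers, for which only the direction of the state matters. Postoyan, Sanfelice and Heemels (2019) described the inter-event times of planar systems with small relative thresholds. Rajan and Tallapragada (2022) gave conditions under which their average is the same for all nonzero initial states. Gleizer and Mazo (2021, 2022) computed extremal averages through finite abstractions and exhibited chaotic traffic. Their definitions allow for divergent averages, but chaos alone does not force divergence on a set of positive measure. We know of no earlier event-triggered loop for which such divergence has been proved.

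With an exponential threshold, the size of the state also matters, and its logarithm moves by translations. This leads to the interval translation maps of Boshernitzan and Kornfeld (1995). We use the family and renormalization of Bruin and Troubetzkoy (2003), who showed that some of these maps have two ergodic measures. Those measures live on a null set and do not determine the behavior of Lebesgue-typical orbits. Recent work on the family also concerns its invariant measures (Artigiani et al., 2026; Hubert and Skripchenko, 2026). Moreover, the control loop is in general not an interval translation map, because the direction of the state remembers all earlier events.

We deal with both difficulties. First, we prove divergence for Lebesgue-almost every orbit of a suitable map. Second, we show that divergence survives a weak contracting memory once finitely many parameters are retuned. Third, we realize these parameters in the gain and the Lyapunov function of any controllable plant satisfying the eigenvalue condition (6) below. The resulting loop converges exponentially and eventually uses only three inter-event times, but almost no solution has an event rate.

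Section 2 states the problem, and Section 3 proves the main result. Section 4 treats three examples, and Section 5 concludes.

**Notation.** $\mathbb N$ and $\mathbb Z^+$ are the positive and nonnegative integers. The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $|\cdot|_\infty$ is the maximum norm. A norm is *ellipsoidal* if it equals $\sqrt{x^\top Px}$ with $P$ positive definite. The eigenvalues of $A$ are listed with multiplicity so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$. The length of a word $Z$ is $|Z|$, and $\operatorname{Lip}$ denotes a Lipschitz constant. "Almost every" refers to Lebesgue measure.

## 2. Problem Formulation

Consider the system
$$
x(k+1)=Ax(k)+Bu(k),\qquad x(0)=x_0, \tag{1}
$$
with $x(k)\in\mathbb R^n$ and $u(k)\in\mathbb R^m$. Fix $\Delta\in\mathbb N$, $\Gamma\in\mathbb Z^+$, $a>0$ and $0<b<1$. The input is $u(k_i+\Gamma)=Kx(k_i)$ for each event time $k_i$, and zero at all other times. Put
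$$
\theta=1-b,\qquad d=\Gamma+1,\qquad F=A^d+BK,
$$
so that $x(k_i+d)=Fx(k_i)$. The first event $k_1$ is the first $k\in\Delta\mathbb N$ with $V(x(k))>a\theta^k$, and
$$
k_{i+1}=\inf\{k\in\Delta\mathbb N:\ k\ge k_i+d,\ V(x(k))>a\theta^k\}. \tag{2}
$$

**Assumption 2.1.** The function $V$ is a norm, and there are $c\ge1$ and $\rho>0$ such that, for all $x$,
$$
V(Ax)\le cV(x),\qquad V(Fx)\le\rho V(x),\qquad \rho c^\Delta\le\theta^{\Delta+d}. \tag{3}
$$

We then call the design $(K,V,b)$ *admissible*. These are the hypotheses of Theorem 3.1 of Zhang and Braverman (2023) in the linear case, so every admissible design is asymptotically stable. We always assume $V(x_0)<a$.

**Definition 2.1.** Let $N(k)$ be the number of events in $[0,k]$, and set
$$
\underline\nu=\liminf_{k\to\infty}\frac{N(k)}k,\qquad \overline\nu=\limsup_{k\to\infty}\frac{N(k)}k .
$$
If these agree, their common value is the *event rate* of the solution.

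**Remark 2.1.** Let $z(k)=x(k)/(a\theta^k)$ and $\Lambda=c/\theta$. A step without input multiplies $V(z)$ by at most $\Lambda$. The $d$ steps after an event multiply it by at most $\rho/\theta^d\le\Lambda^{-\Delta}$. As in the cited theorem, induction gives
$$
1<V(z(k_i))\le\Lambda^\Delta,\qquad V(z(k_i+d))\le \rho c^\Delta/\theta^{\Delta+d}\le1 . \tag{4}
$$
Indeed, $V(z)\le1$ at time $\max\{k_i-\Delta,\,k_{i-1}+d\}$, or at time $k_1-\Delta$ if $i=1$. Also $1<V(z(k_{i+1}))\le\Lambda^{k_{i+1}-i(\Delta+d)}$, and therefore
$$
0\le\underline\nu\le\overline\nu\le\frac1{\Delta+\Gamma+1}. \tag{5}
$$

## 3. Main result

**Theorem 3.1.** *Let $n\ge2$, let $(A,B)$ be controllable, and suppose that*
$$
|\lambda_1|\ge1,\qquad 0<|\lambda_1|^{\Delta}|\lambda_2|^{\Gamma+1}<(1-b)^{\Delta+\Gamma+1}. \tag{6}
$$
*For every sufficiently large integer $J$, there are a gain $K$ and an ellipsoidal norm $V$ such that $(K,V,b)$ is admissible and the following hold for every $a>0$ and almost every $x_0$ with $V(x_0)<a$:*

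1. *$k_{i+1}-k_i\in\{(J-1)\Delta,\,J\Delta,\,(J+1)\Delta\}$ for all $i\ge3$;*
2. *$\underline\nu<\overline\nu$, so the event rate does not exist.*

The proof rests on two lemmas about a model system.

### 3.1. Translations with memory

Fix an integer $r\ge100$ and put
$$
r_l=r^{4^l},\qquad Q_l=\prod_{i<l}4r_i\le4^lr_l^{1/3}\qquad(l\in\mathbb Z^+).
$$
There are positive numbers $\pi_l$ with $\pi_0=1$ and
$$
\pi_l=r_l\pi_{l+1}+\pi_{l+2}-\pi_{l+3},\qquad r_l\le\pi_l/\pi_{l+1}\le r_l+1. \tag{7}
$$
To see this, solve $\alpha_l=1/(r_l+\alpha_{l+1}(1-\alpha_{l+2}))$ backwards in $[0,1]$, starting from zeros at a large index. Let that index tend to infinity along a diagonal subsequence, and set $\pi_{l+1}=\alpha_l\pi_l$.

Define words in the letters $\mathsf1,\mathsf2,\mathsf3$ by
$$
U_0=\mathsf1,\quad U_1=\mathsf2,\quad W_0=\mathsf3,\qquad W_{l+1}=W_lU_l^{\,r_l-1},\quad U_{l+2}=W_lU_l^{\,r_l}. \tag{8}
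$$
These are the return words of Bruin and Troubetzkoy (2003).

A *translation system* consists of a metric space $X$ of diameter at most one, a base point $\xi_0\in X$, maps $\phi_1,\phi_2,\phi_3:X\to X$, and functions $\tau_1,\tau_2,\tau_3,t_0,t_1:X\to\mathbb R$. The $i$th letter acts on $\mathbb R\times X$ by
$$
(y,\xi)\mapsto(y+\tau_i(\xi),\phi_i(\xi)).
$$
A word $Z$ acts letter by letter from left to right, which defines $\tau_Z$ and $\phi_Z$. Put
$$
t_{l+2}=t_l\circ\phi_{W_l}-\tau_{W_l}. \tag{9}
$$
Thus the value of $y-t_l$ after applying $W_l$ is the value of $y-t_{l+2}$ before. Here and below, thresholds are evaluated at the current $\xi$. Set
$$
\mathbf v_l=(\tau_{U_l},\tau_{U_{l+1}},\tau_{W_l},t_l,t_{l+1}),\qquad
\mathbf v_l^*=(-\pi_{l+1},-\pi_{l+2},\pi_l-\pi_{l+2},\pi_l,\pi_{l+1}).
$$

The system is *tuned* if $|\mathbf v_l-\mathbf v_l^*|_\infty\le\pi_{l+5}$ on $X$ for every $l$. In that case $t_0>t_1>\cdots$, and the sets
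$$
\mathcal D_l=\{(y,\xi):-\pi_{l+2}\le y<t_l(\xi)\}
$$
are nested. Let $T_l$ be the map on $\mathcal D_l$ that applies
$$
U_l\ \text{ if } y\ge t_{l+1},\qquad U_{l+1}\ \text{ if } t_{l+2}\le y<t_{l+1},\qquad W_l\ \text{ if } y<t_{l+2}.
$$
The *itinerary* of a point is the sequence of letters applied by $T_0$.

**Lemma 3.2.** *In a tuned system, $T_0$ maps $\mathcal D_0$ into itself. For every $\xi$ and almost every $y$ with $(y,\xi)\in\mathcal D_0$, the proportion of the letter $\mathsf1$ in the initial segments of the itinerary has upper limit at least $1-2/r$ and lower limit at most $2/r$.*

*Proof.* Tuning, (9) and $\pi_{l+1}\le\pi_l/100$ give three facts.

- (a) The word $U_l$ lowers each of $y$, $y-t_l$ and $y-t_{l+1}$ by between $0.9\pi_{l+1}$ and $1.1\pi_{l+1}$.
- (b) If $y\ge t_{l+1}$, then $y\ge-2\pi_{l+5}$ after $U_l$.
- (c) If $-\pi_{l+2}\le y<t_{l+2}$, then $t_{l+1}<y<t_l$ after $W_l$.

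Applied at levels $l$ and $l+1$, they show that $T_l(\mathcal D_l)\subset\mathcal D_l$.

We claim that on $\mathcal D_{l+1}$, one step of $T_{l+1}$ consists of finitely many steps of $T_l$ that spell the same word. If $y\ge t_{l+2}$, both maps apply $U_{l+1}$. Otherwise $T_l$ applies $W_l$ and then repeats $U_l$ until $y-t_{l+1}<0$. By (8) and (9), the value of $y-t_{l+1}$ after $r_l-1$ repetitions equals the initial value of $y-t_{l+3}$, whose modulus is at most $2\pi_{l+2}$. By (a), there are $r_l-1$ repetitions if initially $y<t_{l+3}$, and $r_l$ otherwise. The resulting words are $W_{l+1}$ and $U_{l+2}$, as claimed.

By (a)–(c) and (7), iterating $T_l$ takes any point of $\mathcal D_l$ into $\mathcal D_{l+1}$. The word $E_l$ applied up to the first entry is $U_l^{\,j}$ or $W_lU_l^{\,j}$ with $0\le j<2r_l$. Hence the itinerary begins with $E_0E_1\cdots E_l$ for every $l$. There are at most $Q_l$ possible words $E_0\cdots E_{l-1}$. By induction, these words and $U_l,U_{l+1},W_l$ all have length at most $Q_l$.

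Fix the initial $\xi$, and let $y_l$ be the first coordinate after $E_0\cdots E_{l-1}$. For each possible word, $y_l$ is a translate of $y$. The set of $y$ with $y_l\le\pi_l/\sqrt{r_l}$ therefore has measure at most
$$
2Q_l/\sqrt{r_l}\le2\cdot4^lr_l^{-1/6}.
$$
These bounds are summable. By the Borel–Cantelli lemma, almost every $y$ satisfies $y_l>\sqrt{r_l}\,\pi_{l+1}$ for all large $l$. Fact (a) then gives $E_l=U_l^{\,j}$ with $j\ge\sqrt{r_l}/2$.

Let $f(Z)$ be the proportion of $\mathsf1$ in $Z$. Since $Q_l/\sqrt{r_l}\to0$, we obtain $f(E_0\cdots E_l)-f(U_l)\to0$. On the other hand, (8) gives
$$
|f(U_{l+2})-f(U_l)|\le Q_l/r_l,\qquad \sum_{l\ge0}Q_l/r_l\le 2/r.
$$
As $f(U_0)=1$ and $f(U_1)=0$, even and odd values of $l$ yield the two assertions. ∎

Tuning imposes infinitely many conditions. The next lemma reduces them to five equations. The idea of correcting Birkhoff sums by a series of inverse renormalization matrices comes from the work of Marmi, Moussa and Yoccoz (2005, 2012) on interval exchanges.

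**Lemma 3.3.** *There is $C=C(r)$ with the following property. Fix $X$, $\xi_0$ and $0<\delta\le1/C$, and consider the translation systems in which the $\phi_i$ are $\frac12$-Lipschitz and the components of $\mathbf v_0$ are $\delta$-Lipschitz. To each one can assign $\hat{\mathbf v}\in\mathbb R^5$, continuously for uniform convergence of the data, so that*
$$
|\hat{\mathbf v}-\mathbf v_0(\xi_0)|_\infty\le C\delta .
$$
*If $\hat{\mathbf v}=\mathbf v_0^*$, then the system is tuned in a coordinate $\tilde y=y+\psi(\xi)$ with $|\psi|\le2\delta$.*

*Proof.* The function $\tau_Z$ is a sum over the letters of $Z$, and its $i$th term is $2^{1-i}\delta$-Lipschitz. Since $W_l$ is a prefix of $W_{l+1}$, the limit
$$
\psi=\lim_{l\to\infty}\big(\tau_{W_l}-\tau_{W_l}(\xi_0)\big)
$$
exists uniformly in $\xi$ and in the data. It satisfies $\psi(\xi_0)=0$ and $\operatorname{Lip}\psi\le2\delta$.

In the coordinate $\tilde y$, the data become
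$$
\tilde\tau_Z=\tau_Z-\psi+\psi\circ\phi_Z,\qquad \tilde t_l=t_l+\psi,
$$
and (9) still holds. We always have $\operatorname{Lip}\tilde\tau_Z\le6\delta$. If $Z$ begins with $W_l$, the first $|W_l|$ terms of $\tau_Z$ and $\psi$ cancel up to constants, so $\operatorname{Lip}\tilde\tau_Z\le6\delta\,2^{-|W_l|}$. Induction using (9) then gives
$$
\operatorname{Lip}\tilde t_l\le6\delta,\qquad \operatorname{Lip}\tilde t_{l+2}\le12\delta\,2^{-|W_l|}.
$$

For $l\ge3$, the words $U_l,U_{l+1},W_l$ begin with $W_{l-2}$, and $|W_{l-2}|\ge r_{l-3}$. Thus each component of $\tilde{\mathbf v}_l$ varies over $X$ by at most $\delta\Omega_l$, where
$$
\Omega_l=12\quad(l\le2),\qquad \Omega_l=12\cdot2^{-r_{l-3}}\quad(l\ge3).
$$

Define the linear map
$$
M_l(v_1,\dots,v_5)=\big(v_2,\ v_3+r_lv_1,\ v_3+(r_l-1)v_1,\ v_5,\ v_4-v_3\big).
$$
It is invertible, and $M_l^{-1}$ has norm at most $2r_l$ for $|\cdot|_\infty$. By (7), $M_l\mathbf v_l^*=\mathbf v_{l+1}^*$. By (8) and (9), the errors
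$$
\mathbf e_l=\tilde{\mathbf v}_{l+1}(\xi_0)-M_l\tilde{\mathbf v}_l(\xi_0)
$$
satisfy $|\mathbf e_l|_\infty\le r_l\Omega_l\delta$. Set
$$
\hat{\mathbf v}=\tilde{\mathbf v}_0(\xi_0)+\sum_{i\ge0}M_0^{-1}\cdots M_i^{-1}\mathbf e_i,\qquad
C=2+2\sum_{i\ge0}\frac{Q_{i+1}r_i\Omega_i}{\pi_{i+5}} .
$$
The constant $C$ is finite because, for $i\ge3$, the numbers $Q_{i+1}$, $r_i$ and $1/\pi_{i+5}$ are bounded by fixed powers of $r_{i-3}$. Hence the series for $\hat{\mathbf v}$ converges uniformly in the data. Its terms are continuous in the data, which proves continuity and the stated bound.

If $\hat{\mathbf v}=\mathbf v_0^*$, applying $M_{l-1}\cdots M_0$ gives
$$
\mathbf v_l^*-\tilde{\mathbf v}_l(\xi_0)=\sum_{i\ge l}M_l^{-1}\cdots M_i^{-1}\mathbf e_i .
$$
Therefore, everywhere on $X$,
$$
|\tilde{\mathbf v}_l-\mathbf v_l^*|_\infty\le2\delta\sum_{i\ge l}Q_{i+1}r_i\Omega_i\le C\delta\,\pi_{l+5}\le\pi_{l+5}.\qquad∎
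$$

### 3.2. Proof of Theorem 3.1

We use the model with $r=100$.

**Step 1: a family of admissible designs.** Put $\lambda=\lambda_1$ and $\mu=|\lambda_2|$. By (6), $0<\mu<\theta$, so $\lambda$ is real and simple. Choose $\bar\mu>\mu$ with
$$
\bar\mu/\theta\le(\mu/\theta)^{3/4},\qquad |\lambda|^\Delta\bar\mu^{\,d}<\theta^{\Delta+d}.
$$
Take real coordinates $x=(x_1,x')$ in which $A=\operatorname{diag}(\lambda,S)$ and $\|S\|\le\bar\mu$. Let $w\neq0$ be a complex row with $wS=\lambda_2w$. By the Hautus test, there is $u_0\in\mathbb R^m$ with $Bu_0=(1,B')$ and $wB'\ne0$. Rescaling $x'$ makes $B'$ small without changing $S$. We may thus assume that
$$
F_0x=(0,\ S^dx'-\lambda^dB'x_1)\quad\text{satisfies}\quad \|F_0\|\,|\lambda|^\Delta<\theta^{\Delta+d}.
$$

For large $J$, define
$$
L=\Delta\ln\frac{|\lambda|}\theta,\qquad D=\frac S\lambda,\qquad \sigma=\Big(\frac{\lambda_2}\lambda\Big)^\Delta,\qquad \zeta=\Big(\frac\mu\theta\Big)^{J\Delta}=e^{JL}|\sigma|^J,
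$$
$$
q=\operatorname{Re}\frac{\zeta e^{-JL}\,w}{(1-\sigma)\,wD^{(J-1)\Delta-d}B'} .
$$
The real row $q$ is bounded independently of $J$. For each fixed integer $j$ and large $J$,
$$
-e^{JL}qD^{(J+j)\Delta-d}B'=\zeta\eta_j,\qquad \eta_j=\operatorname{Re}\frac{\sigma^{j+1}}{\sigma-1}. \tag{10}
$$
In particular, $\eta_0-\eta_{-1}=1$ and $\eta_1-\eta_0=\operatorname{Re}\sigma<1$.

Consider the designs
$$
Kx=\lambda^d\big(p(x_1+\gamma qx')-x_1\big)u_0,\qquad V(x)=\sqrt{(x_1+\kappa qx')^2+\|x'\|^2}, \tag{11}
$$
and let $c,\rho$ be the induced norms of $A,F$. As $p,\gamma,\kappa\to0$, we have $c\to|\lambda|$ and $\rho\to\|F_0\|$, uniformly in $J$. Hence there are $0<\chi<1$ and $\epsilon_1>0$ such that
$$
\rho c^\Delta\le\chi\theta^{\Delta+d},\qquad (1+|\kappa|\,\|q\|)\chi\le(1+\chi)/2 \tag{12}
$$
whenever $|p|,|\gamma|,|\kappa|<\epsilon_1$.

Fix $\epsilon_0>0$ so small that
$$
\gamma_0=\frac{(2-\pi_1)\epsilon_0}{1-\operatorname{Re}\sigma}<\epsilon_1,
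$$
and put $\kappa_0=\gamma_0\operatorname{Re}\sigma$. Parametrize $p$ by
$$
\ln p=-JL+\zeta(\epsilon-\gamma\eta_0).
$$
Two further parameters $\omega,y_*$ will specify a coordinate. Let $\mathbf p=(\omega,\omega\epsilon,\omega\gamma,\omega\kappa,y_*)$ range over a closed ball $\mathcal P$ whose center corresponds to
$$
(\epsilon,\gamma,\kappa,\omega,y_*)=(\epsilon_0,\gamma_0,\kappa_0,1/\epsilon_0,1).
$$
Choose $\mathcal P$, independently of $J$, so that $\omega,\epsilon>0$ and $|\gamma|,|\kappa|<\epsilon_1$ on it. All these designs are admissible for large $J$. From now on, asymptotic notation refers to $J\to\infty$ and is uniform in $\mathbf p$ and in the state.

**Step 2: the map between events.** At an event, write the normalized state as $z=(z_1,z')$, and put
$$
\xi=z'/z_1,\qquad s=\ln|z_1+\gamma qz'|.
$$
Call an inter-event time $(J+j)\Delta$ a *gap of type $j$*. Suppose that $(J+j)\Delta$ steps elapse with no intermediate event. By (11), the new state $z^+$ satisfies
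$$
|z_1^+|=pe^{(J+j)L}|z_1+\gamma qz'|, \tag{13}
$$
$$
\xi^+=\Phi_j(\xi):=p^{-1}D^{(J+j)\Delta-d}\Big(\frac{D^d\xi-B'}{1+\gamma q\xi}+pB'\Big).
$$
Consequently $s^+=s+G_j(\xi)$ and $\ln V(z^+)=s+H_j(\xi)$, where
$$
G_j=\ln p+(J+j)L+\ln|1+\gamma q\Phi_j|,\qquad H_j=\ln p+(J+j)L+\ln V(1,\Phi_j).
$$

Let $X=\{\xi:\|\xi\|\le\zeta^{2/3}\}$, with base point $0$ and the Euclidean metric rescaled to have diameter one. For each fixed $j$,
$$
\|p^{-1}D^{(J+j)\Delta-d}\|=O\big((\bar\mu/\theta)^{J\Delta}\big)=O(\zeta^{3/4}).
$$
So $\Phi_j$ and its derivative are $O(\zeta^{3/4})$ on $X$. Thus $\Phi_j$ is a $\frac12$-Lipschitz self-map of $X$ for large $J$. In the rescaled metric, $G_j$ and $H_j$ have Lipschitz constants $O(\zeta^{3/4+2/3})=o(\zeta)$.

By (10), $q\Phi_j=\zeta\eta_j+o(\zeta)$ on $X$, and also $\|\Phi_j\|^2=o(\zeta)$. With $h=\epsilon-\gamma\eta_0+\kappa\eta_{-1}$, this gives
$$
\begin{aligned}
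G_j&=jL+\zeta\big(\epsilon+\gamma(\eta_j-\eta_0)\big)+o(\zeta),\\
H_j&=jL+\zeta\big(h+\kappa(\eta_j-\eta_{-1})\big)+o(\zeta).
\end{aligned} \tag{14}
$$

**Step 3: tuning.** Put
$$
R=\Big\lfloor\frac L{\epsilon_0\zeta}\Big\rfloor,\qquad y=y_*+\omega\Big(\frac{L-s}\zeta-h\Big).
$$
Let the three letters act on $(y,\xi)$ as the following sequences of gap types:
$$
\mathsf1=(-1,1),\qquad \mathsf2=(-1,\underbrace{0,\dots,0}_{R}),\qquad \mathsf3=(-1,\underbrace{0,\dots,0}_{R-1}).
$$
Define the functions $t_0,t_1$ of $\xi$ by
$$
y-t_0=-\frac\omega\zeta\,(s+H_{-1}),\qquad y-t_1=-\frac\omega\zeta\,(s+G_{-1}+H_0\circ\Phi_{-1}). \tag{15}
$$
This is a translation system depending continuously on $\mathbf p$. It satisfies the hypotheses of Lemma 3.3 with $\delta=o(1)$, because the Lipschitz constants contributed by successive gaps decrease geometrically. From (14),
$$
\begin{gathered}
\tau_1=-\omega\big(2\epsilon-(1-\operatorname{Re}\sigma)\gamma\big)+o(1),\qquad \tau_3-\tau_2=\omega\epsilon+o(1),\\
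\tau_2/R=\omega(\epsilon_0-\epsilon)+o(1),\qquad t_0=y_*+o(1),\qquad t_1=y_*+\omega(\epsilon-\gamma+\kappa)+o(1).
\end{gathered}
$$

Let $\Psi_J(\mathbf p)$ be the image of $\hat{\mathbf v}-\mathbf v_0^*$ under the invertible map $v\mapsto(v_1,v_3-v_2,v_2/R,v_4,v_5)$. By Lemma 3.3, $\Psi_J$ is continuous and converges uniformly on $\mathcal P$ to
$$
\Psi(\mathbf p)=\begin{pmatrix}
\pi_1-2\omega\epsilon+(1-\operatorname{Re}\sigma)\omega\gamma\\
\omega\epsilon-1\\
\epsilon_0\omega-\omega\epsilon\\
y_*-1\\
y_*+\omega\epsilon-\omega\gamma+\omega\kappa-\pi_1
\end{pmatrix}.
$$
This is an invertible affine function of $\mathbf p$, and it vanishes at the center of $\mathcal P$. For large $J$, the map $\Psi^{-1}\circ(\Psi-\Psi_J)$ sends $\mathcal P$ into itself. Brouwer's theorem gives a fixed point, which is a zero of $\Psi_J$ at distance $o(1)$ from the center.

Fix this parameter. By Lemma 3.3, the system is tuned in a coordinate $\tilde y=y+o(1)$. We take $\mathcal D_0$ in that coordinate. The differences $y-t_l$ are unaffected by the change.

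**Step 4: the closed loop follows the model.** Discard the null set of $x_0$ whose first coordinate vanishes or for which $(1,\gamma q)A^kx_0=0$ for some $k\geq 0$. A nonzero $z_1$ grows geometrically between impulses. Hence the first event occurs, and by (13) so does the second.

By (4) and (12), $\|z'\|\le V(z)\le\chi$ after each impulse. Until the next event, $\|z'\|$ is multiplied by at most $\bar\mu/\theta$ per step. By (12), $V(z)\le|z_1|+(1+\chi)/2$ during this time, so $|z_1|>(1-\chi)/2$ at the next event.

On the other hand, (4) and (13) bound this value of $|z_1|$ by a constant times $e^{jL}$, where $j$ is the type of the gap. Thus $j\ge-j_0$ for some $j_0\in\mathbb N$ independent of $J$. It follows that $\|z'\|=O(\zeta^{3/4})$ at that event, so $\xi\in X$. In particular $z_1+\gamma qz'\ne0$, and there are infinitely many events.

From the second event on, $s=\ln V(z)+o(1)\ge-o(1)$. The next gap has the least type $j\geq -j_0$ with $s+H_j>0$, and (14) gives $j\le1$. Since $s+H_{j-1}\le0<s+H_j$, we obtain
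$$
-o(1)\le s\le L+o(1)
$$
from the third event on. Then only the types $-1,0,1$ occur, which proves assertion 1. By (15), the next type is $-1$ exactly when $y<t_0$.

After a gap of type $j\in\{0,1\}$, relation (14) and $\kappa-\gamma\operatorname{Re}\sigma=o(1)$ give
$$
s^+\le G_j-H_{j-1}=L+\zeta(\epsilon_0-h)+o(\zeta).
$$
This means $y^+\ge-o(1)$. After a gap of type $-1$, we have $s^+=o(1)$, so $y^+$ is large and positive. Hence $\tilde y\ge-\pi_2$ from the fourth event on. Type $-1$ occurs infinitely often, since $s$ is bounded while $G_0$ and $G_1$ have positive minima on $X$. Thus the orbit enters $\mathcal D_0$.

From a point of $\mathcal D_0$, the first gap has type $-1$ and the second does not. If $y\ge t_1$, then by (15) the second has type $1$, and the loop has applied the letter $\mathsf1$.

If $y<t_1$, the second gap has type $0$. A gap of type $0$ increases $s+H_0$ by $\zeta\epsilon+o(\zeta)>0$, so it is never followed by type $1$. Gaps of type $0$ therefore continue until $y-t_0<0$, and each lowers $y-t_0$ by $1+o(1)$. By (9), the value of $y-t_0$ after $R-1$ of them is the initial value of $y-t_2$, whose modulus is at most $2\pi_1<\frac12$. So the loop applies $\mathsf3$ if initially $y<t_2$, and $\mathsf2$ otherwise. In every case it follows $T_0$.

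**Step 5: divergence.** Restrict $x_0$ to a ray from the origin. There are countably many possible lists of event times up to the entry into $\mathcal D_0$ found above. For each list, $\xi$ at entry is constant and $\tilde y$ is a nonconstant affine function of $\ln\|x_0\|$. Hence the conclusion of Lemma 3.2 holds almost everywhere on each ray not already discarded. The event times are Borel functions of $x_0$, so by Fubini's theorem it holds for almost every $x_0$.

Consider an initial segment of the itinerary in which $\mathsf1$ has proportion $f$. The mean type of its gaps is
$$
-\frac{1-f}{2f+(1-f)R'}\qquad\text{for some }R'\in[R,R+1].
$$
This is at least $-1/(R+18)$ when $f\ge0.9$, and at most $-1/(R+2)$ when $f\le0.1$. Both cases occur infinitely often. Thus $k_i/i$ does not converge, and neither does $N(k_i)/k_i=i/k_i$. ∎

For single-input plants whose delay is shorter than the sampling period, the theorem gives a dichotomy.

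**Corollary 3.4.** *Let $m=1$ and $\Gamma<\Delta$. Suppose that $(A,B)$ is controllable, $A$ is invertible, $|\lambda_1|\ge1$, and an admissible design with an ellipsoidal norm exists. If $n=1$, every such design has an event rate for every $x_0$ with $V(x_0)<a$. If $n\ge2$, some such design has no event rate for almost every $x_0$ with $V(x_0)<a$.*

*Proof.* The case $n=1$ is Example 4.1. For $n\ge2$, let $s_1\ge s_2$ be the two largest singular values of $A^d$ in the inner product of the given design. Then $s_1\le c^d$. Also $s_2\le\rho$, because $F-A^d$ has rank at most one. Weyl's inequality $|\lambda_1\lambda_2|^d\le s_1s_2$ and $d\le\Delta$ give
$$
|\lambda_1|^\Delta|\lambda_2|^d\le c^{\Delta-d}s_1s_2\le\rho c^\Delta\le\theta^{\Delta+d}.
$$
Thus (6) holds for every smaller positive $b$, and Theorem 3.1 applies. ∎

**Remark 3.1.** The designs in Theorem 3.1 solve exact tuning equations, and we do not claim that they are typical. In the memoryless family of Bruin and Troubetzkoy (2003, Proposition 4 and Theorem 6), almost every map is uniquely ergodic. The oscillation guaranteed by our proof is also small, of order $\Delta/R^2$ in the mean inter-event time. Example 4.2 shows that admissibility itself permits nearly maximal oscillation.

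## 4. Examples

**Example 4.1 (scalar plants).** Let $n=1$, $A=\lambda$ with $|\lambda|\ge1$, and let the design be admissible. If $x_0=0$ or $F=0$, the event rate is zero. Otherwise there are infinitely many events, and
$$
\ln|x(k_i)|=(k_i-id)\ln|\lambda|+i\ln|F|+O(1).
$$
By (4), the left side is $k_i\ln\theta+O(1)$. Hence
$$
N(k)=\nu k+O(1),\qquad \nu=\frac{\ln\big(|\lambda|/(1-b)\big)}{\ln\big(|\lambda|^{\Gamma+1}/|F|\big)} . \tag{16}
$$
This rate increases with $b$ and does not depend on $a$, $x_0$ or $\Delta$.

The argument also covers nonlinear scalar loops that satisfy (3) with maps $\lambda x+O(x^2)$ and $Fx+O(x^2)$, where $F\ne0$, along solutions that never vanish. The extra logarithmic terms are summable because $x(k)=O(\theta^k)$.

The first example of Zhang and Braverman (2023) has $\lambda=1.12$, $F=0.5794$ and $\Gamma=1$. Formula (16) gives $3000\nu\approx599$ for $b=0.04$ and $3000\nu\approx722$ for $b=0.07$. Their simulated counts on $[0,3000]$, which include the initial transient, are 592–595 and 713–719.

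**Example 4.2 (nearly maximal oscillation).** Let $\Delta=1$, and take any $\Gamma\in\mathbb Z^+$, $0<b<1$ and $\lambda\ge1$. In $\mathbb R^3$, let
$$
Ax=\lambda(x_1,0,x_2)^\top,\qquad B=I,\qquad V(x)=|x_1|+|x_2|+|x_3|.
$$
*For every $\varepsilon>0$ there is an admissible gain such that $\underline\nu<\varepsilon$ and $\overline\nu>1/(\Gamma+2)-\varepsilon$ for almost every $x_0$ with $V(x_0)<a$.* By (5), the endpoints $0$ and $1/(\Gamma+2)$ cannot be improved.

Here $c=\lambda$ and $\Lambda=\lambda/\theta$. For an integer $J\ge3$ and $0\le\beta\le\alpha<1$, choose $K=F-A^d$ with
$$
Fx=\rho\,(x_1+x_2+x_3)\,v,\qquad v=(p,1-p,0)^\top,
$$
$$
\rho=\theta^d\Lambda^{-1-\alpha},\qquad p=\Lambda^{1+\alpha-\beta-J}. \tag{17}
$$
The design is admissible, since $\rho c/\theta^{d+1}=\Lambda^{-\alpha}\le1$. Moreover $V(Av)=\lambda$, and $V(A^jv)=p\lambda^j$ for $j\ge2$.

For $x_0$ outside countably many planes, there are infinitely many events. From the second event on, the nonzero coordinates of the state have one sign, and $y=\log_\Lambda V(z)$ lies in $(0,1]$ at each event by (4). After $d+j$ further steps with no intermediate event, $\log_\Lambda V(z)$ equals $y-\alpha$ if $j=1$, and $y-\beta+j-J$ if $j\ge2$. Thus the loop obeys the following rule.

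| Value of $y$ | Inter-event time | Next value of $y$ |
|---|---|---|
| $\alpha<y\le1$ | $d+1$ | $y-\alpha$ |
| $\beta<y\le\alpha$ | $d+J$ | $y-\beta$ |
| $0<y\le\beta$ | $d+J+1$ | $y+1-\beta$ |

Take $(\alpha,\beta)=(\pi_1,\pi_2)$. Apart from the countably many orbits that meet an endpoint, this is the map $T_0$ of the translation system with $X$ a point and $\mathbf v_0=\mathbf v_0^*$. That system is tuned, since $\mathbf v_{l+1}=M_l\mathbf v_l$. Lemma 3.2 and the ray argument of Step 5 give, almost everywhere,
$$
\underline\nu\le\frac1{(1-2/r)(d+J)},\qquad \overline\nu\ge\frac1{d+1+2J/r}.
$$
Choosing first $J$ and then $r$ large proves the claim.

**Example 4.3 (faster convergence with fewer events).** Keep the plant, norm and sampling period of Example 4.2. *For every $0<b<1$ and $\varepsilon>0$, there are one gain $K$ and a value $b'\in(b,b+\varepsilon)$ such that both $(K,V,b)$ and $(K,V,b')$ are admissible. For almost every $x_0$ with $V(x_0)<a$, the first has event rate above $1/(\Gamma+2)-\varepsilon$ and the second has event rate below $\varepsilon$.*

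Take $\alpha=\beta=1/r$ in (17). The rule in the table is then a rotation of period $r$. Each period has $r-1$ inter-event times $d+1$ and one inter-event time $d+J+1$, so the rate is $1/(d+1+J/r)$.

Now keep $\rho$ and $p$, and hence $K$, fixed while $\theta$ varies. Relations (17) are equivalent to
$$
\alpha\ln\Lambda=(d+1)\ln\theta-\ln(\rho\lambda),\qquad \beta\ln\Lambda=(d+J)\ln\theta-\ln(\rho p\lambda^J).
$$
Replace $\theta$ by $1-b'=\theta\Lambda^{-1/(r(d+J))}$. The new parameters satisfy $\beta=0$ and $0<\alpha<1/r$, so the design remains admissible. Every orbit in the table now reaches $(0,\alpha]$ and stays fixed there. The rate is therefore $1/(d+J)$. Choosing first $J$ and then $r$ large proves the claim.

## 5. Conclusions

The stability conditions of the periodic event-triggered impulsive scheme bound its long-run traffic, but they do not ensure that the traffic has an average. Scalar linear plants have an explicit event rate that agrees with the published tuning rules. Every controllable plant of higher dimension that satisfies (6) has admissible designs with no event rate for almost every initial state below the threshold. Even when the rate exists, it need not increase with $b$. It remains open whether almost every admissible design has an event rate, and whether Theorem 3.1 extends to plants with several unstable eigenvalues.
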